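# REGRESSION UNDER ARBITRARILY DEPENDENT LEFT AND RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression of $Y$ on $X$ when $Y$ is censored on both sides by a pair of variables independent of $(X,Y)$. Existing methods require the two censoring variables to be independent of each other or ordered. We show that the covariate can replace this requirement. The law of $(X,Y)$ is identified under every admissible censoring law if and only if the event $\{Y\le t\}$ is independent of $X$ for at most countably many $t$ inside the range of $Y$. We then build inverse probability weights from covariances with wavelet features and determine the minimax $L^2$ risk up to constants. For smoothness $s$, dimension $d$, and dependence of strength $\kappa$ between $X$ and $Y$, it is
$$\min\Big\{1,\ n^{-s/(2s+d)}+\frac1{\kappa\sqrt n}+\frac{\sqrt{\log(e+n\kappa^{2+d/(2s)})}}{n\kappa^{2+d/(2s)}}\Big\}.$$

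**Keywords.** Twice censored data, double censoring, nonparametric regression, identifiability, inverse probability weighting, wavelets, minimax rates

**2020 Mathematics Subject Classification.** Primary 62G08; Secondary 62N01, 62C20

## 1. Introduction

The regression function $q(x)=\mathbb E[Y\mid X=x]$ must often be estimated from responses that are censored on both sides. One then records $Z=\max(\min(Y,R),L)$ in place of $Y$. For instance, $Z$ is the lifetime of a system in which the component of interest is in series with a second component, and this pair is in parallel with a third. Since $L$ and $R$ are never observed together, it is customary to make an assumption about their joint law.

Two such assumptions are in use. Turnbull [18] required $L\le R$, and Chang and Yang [3] proved identifiability in that model. Patilea and Rolin [13] required $L$ and $R$ to be independent. They showed that under Turnbull's model their estimators give only bounds. Volgushev and Dette [19, Remark 2.1], who allow the censoring law to vary with $X$, pointed out that the data cannot decide between the two models. In the independent model, Kebabi, Laroussi, and Messaci [11] studied least squares regression, and Douas, Laroussi, and Kharfouchi [8] used wavelets. Douas and Kharfouchi [7] combined a wavelet feature map, a neural network, and inverse probability weighting (IPW). Independence is also retained in the recent parametric work [12].

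The present paper starts from the first two assumptions of [7]. The first makes $Y$, $L$, and $R$ mutually independent. The second makes the pair $(L,R)$ independent of $(X,Y)$. We ask whether the first is needed once the second is granted. Usually it is not. The weights can be recovered from the *covariances* between the wavelet features of $X$ and the censored responses, whatever the dependence between $L$ and $R$.

There are two main results. Theorem 4.1 gives a necessary and sufficient condition for *identification*. Theorem 4.4 gives the *minimax rate*, uniformly in the strength $\kappa$ of the dependence of $Y$ on $X$ and including its logarithmic factor. For fixed $\kappa$, this is Stone's rate [15] for uncensored data. A single estimator attains it in Turnbull's model, in the Patilea–Rolin model, and outside both. It does not even use the side on which an observation was censored. To our knowledge, no identification theorem or consistent estimator was previously available for an unrestricted joint law of $(L,R)$.

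Several ideas come from other settings. Heckman and Honoré [9] used covariates to identify dependent competing risks. D'Haultfœuille [6] identified outcome-dependent selection through a variable independent of selection given the outcome, and Bücker [2] studied such a variable as its relevance vanishes. Here $X$ plays that role, but the recorded censoring times let us dispense with the completeness condition of [6]. Our weights resemble split-sample instrumental variable estimators [1], and their second-order error is familiar from the theory of many weak instruments [4]. The lower bound uses random signs as in nonparametric testing [10], and compares two mixtures cell by cell as in [14].

Section 2 describes the model and the estimator, and Section 3 lists the assumptions. Section 4 contains the theorems and their proofs. Section 5 works out an example, and Section 6 closes with open questions.

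## 2. Model, Wavelet Features, and Estimator

2.1. **Regression model and censoring.** Let $X\in[0,1]^d$ have law $\mu$, let $Y\in[0,1]$, and let $L,R\ge0$. We observe $n$ independent copies of $(X,Z,A)$, where
$$Z=\max(\min(Y,R),L),\qquad A=\begin{cases}0&\text{if }L<Y<R,\\1&\text{if }L<R\le Y,\\2&\text{if }\min(Y,R)\le L.\end{cases}\tag{2.1}$$
Put $\delta=\mathbf 1_{\{A=0\}}$. Let $F$ and $F(\cdot\mid x)$ be the marginal and conditional distribution functions of $Y$. For $0<t<1$, set
$$\Delta_t(x)=F(t\mid x)-F(t),\qquad \pi(t)=\mathbb P(L<t<R),\qquad u(t)=\min(t,1-t).$$
The correct IPW weight is $\delta/\pi(Z)$. A constant factor does not affect weighted least squares, so it suffices to estimate
$$\Lambda(t)=\log\pi(t)-\log\pi(1/2).$$
We write $\|\cdot\|_2$ and $\|\cdot\|_\mu$ for the norms of $L^2(dx)$ and $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm.

2.2. **Wavelet feature map.** Fix $s>0$ and a tensor-product wavelet basis of $L^2([0,1]^d)$ of the type constructed in [5], with regularity greater than $s$. For $J\ge J_0$, let $V_J$ be the approximation space at level $J$. It contains the constants and has dimension $N_J=2^{Jd}$. Let $P_J$ be the orthogonal projection onto $V_J$, and let $\Phi_J(x)$ be the vector of its orthonormal basis functions. Then $|\Phi_J(x)|^2\le CN_J$. We equip the Besov space $B^s_{2,\infty}$ with the norm
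$$\|g\|_{(s)}=\|g\|_2+\sup_{J\ge J_0}2^{Js}\|g-P_Jg\|_2 .$$

2.3. **Covariance weights.** The construction uses two numbers $B\ge4$ and $0<\kappa\le1$ from Section 3. Define
$$\varepsilon_1=\frac1{\kappa\sqrt n},\qquad \varepsilon_2=\frac1{n\kappa^{2+d/(2s)}},\qquad t_0=\varepsilon_1+\varepsilon_2,\qquad \tau(t)=\frac{\kappa^2u(t)^2}{8B^3}.\tag{2.2}$$
Let $J_1$ be the least $J\ge J_0$ with $2^{-Js}\le\kappa/(2B^{3/2})$.

Take disjoint index sets $I_1,\dots,I_4$ of size $m=\lfloor n/7\rfloor$. Give each $i\in I_1\cup I_2\cup I_3$ its own partner $i'$ among the remaining indices, and put
$$\zeta_i=\Phi_{J_1}(X_i)-\Phi_{J_1}(X_{i'}).$$
Introduce the signed indicators
$$\sigma_t(z)=\begin{cases}\mathbf 1_{\{0<z\le t\}},&t\le1/2,\\-\mathbf 1_{\{t<z<1\}},&t>1/2,\end{cases}\qquad \chi_t(z)=\mathbf 1_{\{1/2<z\le t\}}-\mathbf 1_{\{t<z\le1/2\}}.$$
For $l=1,2$, let $\widehat D_l(t)=m^{-1}\sum_{i\in I_l}\zeta_i\sigma_t(Z_i)$. Set
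$$w(t)=\frac{\widehat D_1(t)\,\mathbf 1_{\{u(t)\ge t_0\}}}{\max\{\widehat D_1(t)\cdot\widehat D_2(t),\,\tau(t)\}},\qquad \widetilde\Lambda(t)=\frac1m\sum_{i\in I_3}(1-\delta_i)\,\chi_t(Z_i)\,w(Z_i)\cdot\zeta_i,\tag{2.3}$$
with $w=0$ outside $(0,1)$. Let $\widehat\Lambda$ be $\widetilde\Lambda$ truncated to $[-2\log B,2\log B]$.

2.4. **Regression estimator.** Let $J_2$ be the least $J\ge J_0$ with $2^J\ge n^{1/(2s+d)}$. Define
$$\tilde q_n\in\arg\min_{g\in V_{J_2}}\sum_{i\in I_4}\delta_i\,e^{-\widehat\Lambda(Z_i)}\,|g(X_i)-Z_i|^2,\qquad q_n^*=\max(0,\min(\tilde q_n,1)).\tag{2.4}$$
This is the IPW criterion of [7] with new weights and without the hidden layer. It uses only the triples $(X_i,Z_i,\delta_i)$.

## 3. Assumptions

**Assumption 1.** The vectors $(L,R)$ and $(X,Y)$ are independent.

**Assumption 2.** $Y$ has no atoms, $L$ and $R$ have no atoms in $(0,1)$, and $\inf_{0<t<1}\pi(t)>0$.

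A *model* is a law of $(X,Y,L,R)$. It is *admissible* if it satisfies Assumptions 1 and 2. The remaining assumptions are used only for rates.

**Assumption 3.** $X$ has a density between $1/B$ and $B$. Given $X=x$, the response has a density $f(\cdot\mid x)\le B$. On $(0,1)$, the laws of $L$ and $R$ have densities at most $B$, and $\pi\ge1/B$.

**Assumption 4.** $\|\Delta_t\|_{(s)}\le Bu(t)$ for $0<t<1$.

**Assumption 5.** $\|\Delta_t\|_\mu\ge\kappa u(t)$ for $0<t<1$.

Let $\mathcal P(\kappa)$ be the class of models satisfying Assumptions 1–5.

*Remark* 3.1. The pair $(L,R)$ may have any dependence structure and need not have a joint density. The quantity $\|\Delta_t\|_\mu$ is the standard deviation of $F(t\mid X)$. Assumption 3 forces it to be at most $Bu(t)$, which explains the factor $u(t)$ in Assumption 5. Since $q=\mathbb EY-\int_0^1\Delta_t\,dt$, Assumption 4 gives
$$\|q-P_Jq\|_2\le B2^{-Js}.\tag{3.1}$$

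## 4. Main Theorems and Proofs

**Theorem 4.1.** *Let $P$ be a law of $(X,Y)$ under which $Y$ has no atoms. Put*
$$I=\{t:0<F(t)<1\},\qquad \mathcal T=\{t\in I:\Delta_t=0\ \ \mu\text{-a.e.}\}.$$

(i) Identification: *Suppose $\mathcal T$ is countable. If two admissible models give the same law of $(X,Z,\delta)$, and $(X,Y)$ has law $P$ in the first, then it has law $P$ in the second.*

(ii) Non-identification: *Suppose $\mathcal T$ is uncountable. Then there are two admissible models, with $(X,Y)\sim P$ in the first, that give the same law of $(X,Z,A)$ and have different regression functions.*

*Proof.* For bounded measurable $g$, define on $(0,1)$
$$F_g(t)=\operatorname{Cov}(g(X),\mathbf 1_{\{Y\le t\}}),\qquad D_g(t)=\operatorname{Cov}(g(X),\mathbf 1_{\{Z\le t\}}),$$
and the signed measure $H_g(dt)=\operatorname{Cov}(g(X),(1-\delta)\mathbf 1_{\{Z\in dt\}})$. The law of $(X,Z,\delta)$ determines $D_g$ and $H_g$. The following identity underlies both theorems.

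**Lemma 4.2.** *In an admissible model, $\pi$ is continuous and of bounded variation on $(0,1)$, and*
$$D_g=\pi F_g,\qquad H_g(dt)=D_g(t)\,d\log\pi(t).\tag{4.1}$$

*Proof.* The first claim follows from $\pi(t)=\mathbb P(L\le t)-\mathbb P(\max(L,R)\le t)$. Next,
$$\mathbf 1_{\{Z\le t\}}=\mathbf 1_{\{\max(L,R)\le t\}}+\mathbf 1_{\{L\le t<R\}}\mathbf 1_{\{Y\le t\}}.$$
The first term is independent of $X$, so Assumption 1 gives $D_g=\pi F_g$. It also gives $\operatorname{Cov}(g(X),\delta\mathbf 1_{\{Z\in dt\}})=\pi\,dF_g$. By the product rule,
$$H_g=dD_g-\pi\,dF_g=F_g\,d\pi=D_g\,d\log\pi.\qquad\square$$

*Part (i).* Mark the objects of the second model with a tilde. If $t\in I\setminus\mathcal T$, some $D_g$ is nonzero at $t$, and hence near $t$. Thus $\mathcal T$ is closed in $I$, and (4.1) gives $d\log\pi=d\log\tilde\pi$ near $t$. It follows that $\tilde\pi/\pi$ is constant on each of the countably many components of $I\setminus\mathcal T$.

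Since $\mathcal T$ is countable, the continuous function $\tilde\pi/\pi$ takes countably many values on the interval $I$. It is therefore constant there. The uncensored observations give
$$\pi(y)P(dx,dy)=\tilde\pi(y)\tilde P(dx,dy).$$
As $P(Y\in I)=1$, the probability measures $P$ and $\tilde P$ are proportional, hence equal.

*Part (ii).* We use a construction that will also provide the minimax lower bound.

**Lemma 4.3.** *Let $\omega$ and $F_0$ be atomless probability laws on $(0,1)$, and let $0\le\lambda\le1/4$ be measurable. Let $f_\lambda(t)$ be proportional to $\exp(-\int_0^t\lambda\,d\omega)$, with $\int f_\lambda\,dF_0=1$. Suppose that $(X,Y)$ has $Y$-marginal $dF=f_\lambda\,dF_0$. Then there is an admissible model for this $(X,Y)$ in which $\pi\ge1/4$, $R\in\{0,2\}$, the law of $L$ on $(0,1)$ is at most $\omega$, $A\neq1$ almost surely, and*
$$\begin{aligned}\mathbb P(Z\in dt,A=0\mid X=x)&=\frac{F(dt\mid x)}{2f_\lambda(t)},\\ \mathbb P(Z\in dt,A=2\mid X=x)&=\frac12\Big(1+\frac{\lambda(t)\Delta_t(x)}{f_\lambda(t)}\Big)\omega(dt).\end{aligned}\tag{4.2}$$

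*Proof.* We have $e^{-1/4}\le f_\lambda\le e^{1/4}$, so $\pi:=1/(2f_\lambda)$ lies in $[1/4,2/3]$. The measures
$$\beta=d\pi=\lambda\pi\,\omega,\qquad \alpha=\omega/2-F\beta$$
are nonnegative, and $\alpha+\beta\le\omega$. Give $(L,R)$ mass $\pi(0)$ at $(0,2)$, mass $\beta(dt)$ at $(t,2)$, and mass $\alpha(dt)$ at $(t,0)$. The total mass is
$$\pi(1)+\tfrac12-\int F\,d\pi=\tfrac12+\int\pi\,dF=1,$$
and $\mathbb P(L<t<R)=\pi(t)$. The left sides of (4.2) equal $\pi(t)F(dt\mid x)$ and $\alpha(dt)+F(t\mid x)\beta(dt)$, as required. $\square$

If $\mathcal T$ is uncountable, it has an uncountable compact subset, which carries an atomless probability measure $\omega$. Let $F_0$ be the law of $Y$ under $P$. Apply Lemma 4.3 to $P$ with $\lambda\equiv0$, and to $\tilde P(dx,dy)=f_{1/4}(y)P(dx,dy)$ with $\lambda\equiv1/4$.

Let $g$ be bounded with $\int g\,d\mu=0$. The measure $df_{1/4}$ is carried by $\mathcal T$, where $F_g$ vanishes. Integration by parts gives
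$$\tilde{\mathbb E}\big[g(X)\mathbf 1_{\{Y\le t\}}\big]=\int_0^tf_{1/4}\,dF_g=f_{1/4}(t)F_g(t).$$
Letting $t\uparrow1$ shows that $X$ has law $\mu$ under $\tilde P$. Taking $t\in\mathcal T$ then shows that $\tilde\Delta_t=0$. By (4.2), both observed laws equal $P/2$ on $\{A=0\}$ and $(\mu\otimes\omega)/2$ on $\{A=2\}$.

Finally, $f_{1/4}$ is nonincreasing, and it is not $F_0$-almost surely constant because $\omega$ has compact support in $I$. Hence
$$\int(\tilde q-q)\,d\mu=\operatorname{Cov}_P(Y,f_{1/4}(Y))<0.$$
Theorem 4.1 is proved. $\square$

**Theorem 4.4.** *Fix $s>0$, $d\ge1$, and $B\ge4$. With $\varepsilon_1,\varepsilon_2$ as in (2.2), let*
$$\psi_n(\kappa)=\min\Big\{1,\ n^{-s/(2s+d)}+\varepsilon_1+\varepsilon_2\sqrt{\log(e+1/\varepsilon_2)}\Big\}.$$
*There are constants $\kappa_0,c,C>0$, depending only on $s,d,B$ and the wavelet basis, such that the following hold for all $n\ge7$ and $0<\kappa\le\kappa_0$.*

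(i) Upper bound: *The estimator (2.4) satisfies*
$$\sup_{\mathcal P(\kappa)}\mathbb E\|q_n^*-q\|_\mu\le C\psi_n(\kappa).$$

(ii) Lower bound: *Every estimator $\hat q$ based on $(X_i,Z_i,A_i)_{i\le n}$ satisfies*
$$\sup_{\mathcal P(\kappa)}\mathbb E\|\hat q-q\|_\mu\ge c\,\psi_n(\kappa).$$

In the proof, $\lesssim$ and $\asymp$ hide constants of the same kind, and $\ell=\log(e+1/\varepsilon_2)>1$.

*Proof of part (i).* The loss is at most $1$, so we may assume $t_0<1/2$. Write $\Phi=\Phi_{J_1}$ and $K=N_{J_1}\lesssim\kappa^{-d/s}$. By Assumption 3, $\pi$ is $B$-Lipschitz, so $|\Lambda'|\le B^2$ almost everywhere. Let
$$D(t)=\pi(t)\int\Phi\,\Delta_t\,d\mu,\qquad Q(t)=|D(t)|^2.$$
Up to null sets, $\{Z=0\}=\{L=R=0\}$ and $\{Z<1\}=\{L<1\}$. Both events are independent of $X$. Lemma 4.2 therefore gives, on $(0,1)$,
$$\mathbb E\widehat D_l(t)=D(t),\qquad \mathbb E\big[\zeta(1-\delta)\mathbf 1_{\{Z\in dt\}}\big]=D(t)\Lambda'(t)\,dt.\tag{4.3}$$

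*Lower bound on $Q$.* Assumptions 3–5 and the choice of $J_1$ give
$$\|\Delta_t-P_{J_1}\Delta_t\|_\mu\le B^{3/2}2^{-J_1s}u(t)\le\tfrac12\|\Delta_t\|_\mu.$$
Let $v$ be the coefficient vector of $P_{J_1}\Delta_t$. Then $|v|\le\sqrt B\,\|\Delta_t\|_\mu$, and
$$v\cdot D(t)=\pi(t)\int (P_{J_1}\Delta_t)\,\Delta_t\,d\mu\ge\frac{\|\Delta_t\|_\mu^2}{2B}.$$
Consequently
$$Q(t)\ge\frac{\|\Delta_t\|_\mu^2}{4B^3}\ge2\tau(t).\tag{4.4}$$

*A second moment bound.* Since $Z\in\{Y,L,R\}$, the laws of $(X_i,Z_i)$ and $(X_{i'},Z_i)$ have densities at most $3B^2$ on $[0,1]^d\times(0,1)$. By orthonormality, every deterministic $v:(0,1)\to\mathbb R^K$ satisfies
$$\mathbb E\big[(v(Z)\cdot\zeta)^2\mathbf 1_{\{0<Z<1\}}\big]\le12B^2\int_0^1|v(t)|^2dt.\tag{4.5}$$
In particular, the covariance matrix $\Sigma(t)$ of $\widehat D_l(t)$ has operator norm $\lesssim u(t)/n$.

*Bounds on $w$.* Put
$$b(t)=w(t)\cdot D(t)-1,\qquad \eta(t)^2=\frac{\varepsilon_1^2}{u(t)}+\frac{\varepsilon_2^2}{u(t)^2}.$$
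Fix $t$ with $u(t)\ge t_0$, and drop it from the notation. Then
$$\frac{u}{n\tau}+\frac{Ku^2}{n^2\tau^2}\lesssim\eta^2\le2.$$
Let $\widehat Q=\widehat D_1\cdot\widehat D_2$, $\overline Q=\max(\widehat Q,\tau)$, and $T=|(\widehat D_1-D)\cdot D|+|\widehat Q-Q|$. By independence, $\widehat Q$ has mean $Q$ and variance $2D^\top\Sigma D+\operatorname{tr}\Sigma^2$. Using (4.4),
$$\mathbb ET^2\lesssim\frac{Qu}n+\frac{Ku^2}{n^2}\lesssim Q\tau\eta^2.$$
If $\overline Q<Q/2$, then $T\ge Q/2$. Thus in all cases
$$\frac1{\overline Q}\le\frac2Q+\frac{2T}{Q\tau}.$$
Since $\tau\le Q$, we have $|\overline Q-Q|\le|\widehat Q-Q|$. Hence $|b|\le T/\overline Q$. Also $|w|\le\sqrt Q/\overline Q+|\widehat D_1-D|/\tau$. These inequalities yield
$$\mathbb E|b|\lesssim\eta+\eta^2\lesssim\eta,\qquad \frac{\mathbb E|w|^2}{n}\lesssim\frac{1+\eta^2}{n\tau}+\frac{Ku}{n^2\tau^2}\lesssim\frac{\eta^2}{u}.\tag{4.6}$$
Where $u(t)<t_0$, we have $w=0$ and $b=-1$.

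The weights may be inaccurate near the endpoints, but only their integrated error matters.

**Lemma 4.5.** *Let*
$$\Theta(x)=\int_0^1(y-q(x))f(y\mid x)\,e^{\Lambda(y)-\widehat\Lambda(y)}\,dy.$$
*Then $\mathbb E\|\Theta\|_2\lesssim\varepsilon_1+\varepsilon_2\sqrt\ell$.*

*Proof.* Condition on $w$, which is independent of the observations in $I_3$ and their partners. By (4.3),
$$\widetilde\Lambda=\Lambda+G+M,\qquad G(t)=\int_0^1\chi_t(z)b(z)\Lambda'(z)\,dz,$$
where $M(t)$ is the average in (2.3) minus its conditional mean. Note that $\int_0^1|\chi_t(z)|\,dt=u(z)$. Fubini's theorem, (4.5), and (4.6) give
$$\begin{aligned}\mathbb E\int_0^1|G|&\lesssim t_0^2+\int_{u\ge t_0}u\eta\lesssim t_0,\\ \mathbb E\int_0^1M^2&\lesssim\int_{u\ge t_0}\eta^2\lesssim\varepsilon_1^2\log\frac1{t_0}+\frac{\varepsilon_2^2}{t_0}\lesssim t_0.\end{aligned}\tag{4.7}$$

Put $k_x(y)=(y-q(x))f(y\mid x)$, so that $|k_x|\le B$ and $\int k_x=0$. The variable $\int k_xM$ is a centered average of the same form as $M(t)$, with $\chi_t(z)$ replaced by $\int k_x(t)\chi_t(z)\,dt$. This function is bounded in absolute value by $Bu(z)$. Therefore, uniformly in $x$,
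$$\mathbb E\Big(\int_0^1k_xM\Big)^2\lesssim\int_{u\ge t_0}u\eta^2\lesssim\varepsilon_1^2+\varepsilon_2^2\log\frac1{t_0}\le\varepsilon_1^2+\varepsilon_2^2\ell.\tag{4.8}$$

We also have the pointwise bound
$$|e^{\Lambda-\widehat\Lambda}-1+M|\lesssim|G|+M^2.$$
Indeed, the truncation makes $e^{\Lambda-\widehat\Lambda}$ a bounded Lipschitz function of $\widetilde\Lambda$, so removing $G$ costs $O(|G|)$. Once $G$ is removed, no truncation occurs when $|M|\le1$, since $|\Lambda|\le\log B$ and $\log B>1$. Taylor's formula applies in that case. When $|M|>1$, the left side is $O(1)+|M|\lesssim M^2$.

It follows that $|\Theta(x)|\lesssim|\int k_xM|+\int(|G|+M^2)$. Now apply (4.7), (4.8), and Jensen's inequality. $\square$

*The least squares step.* From here on, write $\Phi=\Phi_{J_2}$, $N=N_{J_2}\asymp n^{d/(2s+d)}$, and $\bar q=P_{J_2}q$. We use the matrix Chernoff inequality [16]. If independent positive semidefinite $N\times N$ matrices have norms at most $r$, and their expected sum has least eigenvalue at least $a$, then their sum has least eigenvalue at least $a/2$ with probability at least $1-Ne^{-a/(8r)}$.

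The matrix $\mathbb E[\delta\,\Phi(X)\Phi(X)^\top]$ has least eigenvalue at least $B^{-2}$, and $e^{-\widehat\Lambda}\in[B^{-2},B^2]$. Thus, outside an event of probability $Ne^{-c'n/N}\lesssim1/n$, the weighted Gram matrix in (2.4), divided by $m$, has least eigenvalue at least $1/(2B^4)$. The normal equations then give $\|\tilde q_n-\bar q\|_2\le2B^4|U|$, where
$$U=\frac1m\sum_{i\in I_4}\delta_ie^{-\widehat\Lambda(Z_i)}\big(Z_i-\bar q(X_i)\big)\Phi(X_i).$$
Given $\widehat\Lambda$, the covariance matrix of $U$ has trace $\lesssim N/n$. Its mean is
$$\pi(1/2)\int\Phi(x)\Big\{\Theta(x)+(q-\bar q)(x)\int_0^1 f(y\mid x)e^{\Lambda(y)-\widehat\Lambda(y)}dy\Big\}\mu(dx).$$
By Bessel's inequality, this vector has norm $\lesssim\|\Theta\|_2+\|q-\bar q\|_2$. Truncation to $[0,1]$ cannot increase the error. Hence (3.1) and Lemma 4.5 give
$$\mathbb E\|q_n^*-q\|_\mu\lesssim2^{-J_2s}+\sqrt{N/n}+\varepsilon_1+\varepsilon_2\sqrt\ell,$$
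which is part (i). $\square$

*Proof of part (ii).* We construct a family of models and obtain the three terms separately. We write $\mathrm{KL}$ for Kullback–Leibler divergence and repeatedly use $\mathrm{KL}\le\chi^2$.

*A family of models.* Let $\Gamma(t,x)$ be $\frac14$-Lipschitz in $t$, vanish at $t=0$ and $t=1$, and satisfy
$$\int\Gamma(t,x)\,dx=0,\qquad \|\Gamma(t,\cdot)\|_2\ge2\kappa u(t),\qquad \|\Gamma(t,\cdot)\|_{(s)}\le2u(t).\tag{4.9}$$
In Lemma 4.3, take $\omega$ and $F_0$ uniform. Let $X$ be uniform, and set
$$F(t\mid x)=\int_0^tf_\lambda+f_\lambda(t)\Gamma(t,x).$$
The conditional density $f_\lambda(1+\partial_t\Gamma-\lambda\Gamma)$ lies in $(0,2)$, and $\Delta_t=f_\lambda(t)\Gamma(t,\cdot)$. So the resulting model belongs to $\mathcal P(\kappa)$.

Let $\nu$ be the uniform probability measure on $[0,1]^d\times(0,1)\times\{0,2\}$. By (4.2), one observation has $\nu$-density
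$$1+\partial_t\Gamma(t,x)\mathbf 1_{\{A=0\}}+\lambda(t)\Gamma(t,x)(A-1)\ \ge\ \tfrac12.\tag{4.10}$$
Integration by parts shows that
$$\mathbb EY=\frac12-\frac12\int_0^1t(1-t)\lambda(t)f_\lambda(t)\,dt,$$
whatever $\Gamma$ is.

Consider two mixtures over $\Gamma$ of the laws of the sample, one with a given function $\lambda$ and one with $\lambda\equiv0$. Suppose their divergence is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's argument [17] then shows that any estimator of $\mathbb EY$ has maximal mean absolute error at least a quarter of the gap between the two means. Since $|\int\hat q\,dx-\mathbb EY|\le\|\hat q-q\|_2$, we obtain
$$\sup_{\mathcal P(\kappa)}\mathbb E\|\hat q-q\|_\mu\gtrsim\int_0^1u(t)\lambda(t)\,dt.\tag{4.11}$$

For every $K\ge1$, there are functions $g_0,\dots,g_K$ supported in disjoint cubes $S_0,\dots,S_K$, with $|g_k|\le1$, $\int g_k=0$, and $\|g_0\|_2\asymp\|g_0\|_{(s)}\asymp1$, such that
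$$|S_k|\le\frac1K,\quad \|g_k\|_2^2\asymp\frac1K\quad(k\ge1),\qquad \Big\|\sum_{k=1}^Ka_kg_k\Big\|_{(s)}\lesssim K^{s/d}\max_k|a_k|.$$
To obtain them, let $g_0$ be a multiple of a fixed interior wavelet supported in $\{x_1<1/2\}$. Let the others be multiples of disjointly supported interior wavelets in $\{x_1>1/2\}$, all of one level $J$ with $2^{Jd}\asymp K$.

Put $\rho=C_0\kappa$. The constant $C_0$ is taken large enough for the lower bound in (4.9) to hold in each construction below. Then $\kappa_0$ is taken sufficiently small.

*The term $n^{-s/(2s+d)}$.* Take $\lambda\equiv0$, $K=\lceil n^{d/(2s+d)}\rceil$, and
$$\Gamma(t,x)=u(t)\Big(\rho g_0(x)+c_1K^{-s/d}\sum_{k=1}^K\xi_kg_k(x)\Big),\qquad\xi\in\{-1,1\}^K.$$
For small $c_1$, the conditions on $\Gamma$ hold. By (4.10), changing one sign gives a divergence $\lesssim c_1^2nK^{-1-2s/d}\le c_1^2$ between the laws of the sample. For small $c_1$, Assouad's lemma [17] shows that the fraction $h$ of signs missed by any estimator of $\xi$ has $\max_\xi\mathbb Eh\ge1/4$.

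Here $q=1/2-\int_0^1\Gamma\,dt$. Estimating $\xi_k$ by the sign of $-\int\hat qg_k$ gives
$$\|\hat q-q\|_2\gtrsim K^{-s/d}\sqrt h\ge K^{-s/d}h.$$
This yields the first term.

*The term $\varepsilon_1$.* Take $\Gamma=\rho u(t)g_0(x)$ and $\lambda\equiv c_2\min(1,\varepsilon_1)$. By (4.10), the divergence from the case $\lambda\equiv0$ is at most $2n\rho^2\lambda^2\le2C_0^2c_2^2$. For small $c_2$, (4.11) gives the lower bound $\min(1,\varepsilon_1)$, up to a constant.

*The term $\varepsilon_2\sqrt\ell$.* By the previous step, we may assume
$$\varepsilon_1^2\le\varepsilon_2^2\ell.\tag{4.12}$$
We hide the dependence behind random signs and spread $\lambda$ over about $\ell$ dyadic scales near $t=0$. The next lemma measures the information in a block governed by one sign.

**Lemma 4.6.** *Let $\nu'$ be a probability measure. Let $h_0,h_1$ have $\nu'$-mean zero, with $|h_i|\le a\le1/2$ and $|h_1-h_0|\le a'$. Put*
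$$\Pi_i=\tfrac12\big((1+h_i)\nu'\big)^{\otimes N}+\tfrac12\big((1-h_i)\nu'\big)^{\otimes N}.$$
*Then $\mathrm{KL}(\Pi_1,\Pi_0)\le2N(N-1)(aa')^2e^{2Na^2}$.*

*Proof.* The density of $\Pi_i$ with respect to $\nu'^{\otimes N}$ is
$$p_i(z_1,\dots,z_N)=\sum_{|\mathcal S|\text{ even}}\ \prod_{j\in\mathcal S}h_i(z_j),$$
where $\mathcal S\subset\{1,\dots,N\}$. Terms of $p_1-p_0$ with different $\mathcal S$ are orthogonal. Using $r^2\le2r(r-1)$ for $r\ge2$, we get
$$\int(p_1-p_0)^2d\nu'^{\otimes N}\le\sum_{r\ge2}\binom Nr(ra^{r-1}a')^2\le2N(N-1)(aa')^2e^{Na^2}.$$
The arithmetic–geometric mean inequality gives $p_0\ge(1-a^2)^{N/2}\ge e^{-Na^2}$. The claim follows from $\mathrm{KL}\le\chi^2$. $\square$

For $j\ge1$, let $\varphi_j$ be the tent function supported on $[2^{-j-1},2^{-j+1}]$ with peak $\varphi_j(2^{-j})=2^{-j}$. Then $|\varphi_j'|\le2$ and $\sum_j\varphi_j=u$. At most two tents are nonzero at any point, so $\sum_j\varphi_j^2\ge u^2/2$. Distinct tents whose indices have the same parity do not overlap.

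Let $j_0=\lceil\log_2\ell\rceil\ge1$. Take an even $K\asymp\kappa^{-d/s}$ for which $\rho K^{s/d}$ is below a sufficiently small constant. With independent uniform signs $\xi_{kj}$, define
$$\Gamma(t,x)=\rho\,g_0(x)\sum_{j<j_0}\varphi_j(t)+\rho\sum_{k=1}^K\ \sum_{\substack{j\ge j_0\\ j\equiv k\ (\mathrm{mod}\ 2)}}\xi_{kj}\,g_k(x)\varphi_j(t).$$
For every choice of signs, $|\partial_t\Gamma|\le4\rho$, and
$$\|\Gamma(t,\cdot)\|_2^2\gtrsim\rho^2\sum_j\varphi_j(t)^2,\qquad \|\Gamma(t,\cdot)\|_{(s)}\lesssim\rho K^{s/d}u(t).$$
Thus all the conditions on $\Gamma$ hold. Set
$$\lambda(t)=\frac{\theta}{t^2}\,\mathbf 1_{\{e^{-\ell/4}2^{-j_0}\le t\le2^{-j_0}\}},\qquad\theta=\frac{c_3\min(1,\varepsilon_2)}{\sqrt\ell}.$$
We have $\min(1,\varepsilon_2)\le4e^{-\ell}$ and $2^{j_0}\le2\ell$. Hence $\lambda\le16c_3\ell^{3/2}e^{-\ell/2}\le1/4$ for small $c_3$.

For each pair $(k,j)$ in the double sum, define the block
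$$E_{kj}=S_k\times(2^{-j-1},2^{-j+1})\times\{0,2\},\qquad p_{kj}=\nu(E_{kj})\le2^{1-j}/K.$$
The blocks are disjoint. On $E_{kj}$, the density (4.10) equals $1+\xi_{kj}h^\lambda_{kj}$, where
$$h^\lambda_{kj}=\rho\,g_k(x)\big\{\varphi_j'(t)\mathbf 1_{\{A=0\}}+\lambda(t)\varphi_j(t)(A-1)\big\}.$$
Both $h^\lambda_{kj}$ and $h^0_{kj}$ have mean zero on the block and are bounded by $a=3\rho\le1/2$. Their difference is at most $4\rho\theta2^j$, and it vanishes for all but $O(\ell)$ values of $j$. Outside the blocks, the density depends on neither the signs nor $\lambda$, because $\lambda\varphi_j=0$ for $j<j_0$.

Condition on the block containing each observation, and on the values of the observations outside all blocks. This information is independent of the signs and has the same law under both mixtures. Given it, the blocks are independent and have the laws of Lemma 4.6. The number $N_{kj}$ of observations in $E_{kj}$ is binomial with parameters $n$ and $p_{kj}$.

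Since $\varepsilon_2^2\asymp K/(n^2\kappa^4)$, condition (4.12) gives
$$np_{kj}a^2\lesssim\frac{n\kappa^2}{K\ell}\asymp\frac{\varepsilon_1^2}{\varepsilon_2^2\ell}\le1.$$
With $z=e^{2a^2}\le1+4a^2$, it follows that
$$\mathbb E\big[N_{kj}(N_{kj}-1)z^{N_{kj}}\big]=n(n-1)p_{kj}^2z^2\big(1+p_{kj}(z-1)\big)^{n-2}\lesssim\frac{n^24^{-j}}{K^2}.$$
By Lemma 4.6, each of the $O(K\ell)$ affected blocks contributes $\lesssim\rho^4\theta^2n^2/K^2$ to the expected conditional divergence. The other blocks contribute nothing. By the chain rule, the two mixtures satisfy
$$\mathrm{KL}\lesssim\frac{\ell\theta^2n^2\kappa^4}{K}\asymp\frac{\ell\theta^2}{\varepsilon_2^2}\le c_3^2.$$
For small $c_3$, (4.11) applies, and
$$\int_0^1u\lambda=\frac{\theta\ell}4\gtrsim\min(1,\varepsilon_2\sqrt\ell).$$
The largest of the three lower bounds is comparable to $\psi_n(\kappa)$. Theorem 4.4 is proved. $\square$

*Remark* 4.7. The classes $\mathcal P(\kappa)$ grow as $\kappa$ decreases. The estimator tuned with $\kappa_0/\log n$ therefore has risk $O(n^{-s/(2s+d)})$ at every model that satisfies Assumptions 1–5 for some unknown $\kappa>0$.

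## 5. Illustration

5.1. **Design.** The following example can be computed exactly. Let $X$ be uniform, and let $g\ne0$ satisfy $|g|\le1$, $\int g=0$, and $\|g\|_{(s)}\le B$. Take
$$f(y\mid x)=1+g(x)(1-2y),\qquad\text{so that}\qquad q(x)=\frac12-\frac{g(x)}6.$$
With probability $1/2$, let $(L,R)=(0,2)$. Otherwise, let $R=0$ and let $L$ be uniform on $(0,1)$. This pair is neither independent nor ordered. We have $\pi\equiv1/2$ and $\Delta_t=t(1-t)g$, so the model belongs to $\mathcal P(\kappa)$ for $\kappa\le\|g\|_2/2$.

5.2. **Results and discussion.** In this example $Z$ is uniform, $\mathbb P(Z\in dt,A=2)=dt/2$, and no observation is right-censored. Applied to the population law, the Patilea–Rolin formulas return $1$ for the survival function of $R$, and
$$\exp\Big(-\int_t^1\frac{dz}{2z}\Big)=\sqrt t$$
for the distribution function of $L$. The population IPW risk with these weights is minimized by
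$$\frac{\int_0^1y^{1/2}f(y\mid x)\,dy}{\int_0^1y^{-1/2}f(y\mid x)\,dy}=\frac{5-g(x)}{15+5g(x)}.$$
Where $g(x)=0$, this equals $1/3$, whereas $q(x)=1/2$. The completeness condition of [6] also fails, because $\mathbb E[h(Y)\mid X]$ depends on only two moments of $h$. The estimator (2.4) nevertheless converges to $q$ at rate $n^{-s/(2s+d)}$.

Table 1 shows what Theorem 4.4 gives as the dependence weakens.

TABLE 1. Minimax risk for $\kappa=\kappa_0n^{-\gamma}$ when $s>d/2$.

| Range of $\gamma$ | Order of the risk |
|---|---|
| $0\le\gamma\le\frac{d}{4s+2d}$ | $n^{-s/(2s+d)}$ |
| $\frac{d}{4s+2d}<\gamma<\frac{s}{2s+d}$ | $n^{\gamma-1/2}$ |
| $\frac{s}{2s+d}\le\gamma<\frac{2s}{4s+d}$ | $n^{\gamma(4s+d)/(2s)-1}\sqrt{\log n}$ |
| $\gamma\ge\frac{2s}{4s+d}$ | $1$ |

When $s\le d/2$, the second row disappears, and the third regime begins at $\gamma=2s(s+d)/\{(2s+d)(4s+d)\}$. In all cases, uniformly consistent estimation is possible exactly when $\kappa\,n^{2s/(4s+d)}\to\infty$. This is also the classical boundary for detecting a smooth signal in $L^2$ [10].

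## 6. Conclusion

When the censoring pair is independent of $(X,Y)$, a covariate that affects the response makes it unnecessary to assume that $L$ and $R$ are independent or ordered. The identity (4.1) recovers the weights. It yields identification under every admissible censoring law exactly when the set $\mathcal T$ of independence thresholds is countable.

This extends the IPW approach of [7, 8, 11] to an arbitrary joint law of the censoring variables, and Theorem 4.4 gives the exact order of the cost. The rate theorem requires more regularity than is assumed in [7], namely bounded densities and smoothness of the conditional distribution function.

Three questions remain open: (i) adaptation to $s$, and to $\kappa$ in the weak regimes; (ii) efficient versions of the weights that avoid sample splitting; (iii) rates when $\Delta_t$ vanishes at interior points or when $\pi$ tends to zero at an endpoint.
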